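# Monotone Estimation and Inference of the Win Ratio for Two Discrete Hierarchical Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal S$-score estimator of Liu et al. (2026a) corrects the win ratio (WR) for censoring of a terminal event and missingness of a second endpoint. Unlike Pocock's count, it can increase when a treated participant dies. We ask whether a valid estimator can be *monotone*, so that harm to a treated participant, or benefit to a control, never raises it. We work with finitely supported endpoints and follow-up independent of outcomes within arms. With the usual data, we give an explicit criterion for when monotonicity and consistency conflict. If the second endpoint can be missing and completion probabilities exceed $\gamma$, the smallest worst-case asymptotic error of a monotone estimator of log WR is exactly $\log(1/\gamma)$, half that of Pocock's estimator. If potential follow-up is recorded for everyone, including those who die, the conflict disappears. For that setting we derive a closed-form efficiency bound for monotone tests and regular monotone estimators, and attain it with procedures that are monotone at every sample size. For identical outcome distributions in the two arms and vanishing ties, the worst-case variance cost of monotonicity is the factor $1+3d$, where $d$ is the probability of death by the horizon.

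## 1 Introduction

Trials with hierarchical endpoints rank their participants. Early death is worse than late death, any death is worse than survival, and survivors are ordered by a functional or quality-of-life score. The win ratio (WR) of Pocock et al. (2012) compares two arms through this ranking.

With incomplete data, the limit of Pocock's count depends on the censoring and missingness mechanisms (Li et al., 2024; Mao, 2024). Remedies include inverse probability weighting (Dong et al., 2020) and imputation (Wang et al., 2025). Liu et al. (2026a) merge a terminal event and a second endpoint into one right-censored variable, the $\mathcal S$-score, and apply the Kaplan–Meier method to it. On that scale, Pocock's estimator and theirs correspond to the statistics of Gehan (1965) and Efron (1967). Later work develops augmented weighting (Liu et al., 2026b), conditional tie weighting (Fang and Li, 2026) and efficient WR regression (Huang et al., 2026).

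Correcting the count can violate the ranking. Suppose all controls survive with an intermediate score. Four treated participants survive, one with a low score, one with a high score, and two with missing scores. The $\mathcal S$-score estimate is 1. Now let the participant with the low score die instead. The missing scores are then represented by the high score alone, and the estimate becomes 3. Pocock's estimate is 1 in both cases.

It is known that postponing a death can lower a Kaplan–Meier curve (Oakes, 1993; Nishikawa and Tango, 2003). Magirr and Burman (2019) argue that tests should not reward earlier deaths, and use a coupling argument to motivate weighted log-rank tests with monotone scores; see also Coolen-Maturi and Coolen (2020). Optimality among monotone tests was studied, in other problems, by Lehmann (1952). To our knowledge, no earlier work determines when a fixed estimand can be estimated monotonically from censored data, or how precisely.

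In this paper, we answer both questions for the WR under finite support and independent follow-up. The answer depends on whether we know how a participant who died would have been followed. Without that information, monotonicity forces a bias, whose minimax size we find. With it, monotonicity costs only variance, and we find the exact cost.

Section 2 states the results. Section 3 evaluates the cost in a substudy design, Section 4 considers HEART-FID and ISCHEMIA, and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and set-up

The treated arm $a$ and the control arm $b$ have sizes $n_z$, with $n=n_a+n_b$ and $n_z/n\to r_z\in(0,1)$. As in the variance theory of Liu et al. (2026a), the score has finite support. We relabel it as $S\in\{1,\dots,M\}$. Levels $1,\dots,H$ are death times, and levels $H+1,\dots,M$ are the values of the second endpoint $Y_2$ among survivors. Here $H\ge1$ and $M\ge H+2$ are fixed.

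Let $f_z$, $F_z$ and $\bar F_z=1-F_z$ be the mass, distribution and survival functions in arm $z$. The estimand is
$$
\theta=N/D,\qquad N=P(S_a>S_b),\quad D=P(S_a<S_b).
$$

Each participant has a *follow-up plan* $C$, which determines what would be observed for each possible outcome:

- $C=c<H$: follow-up ends after time $c$.
- $C=H$: vital status is followed to the horizon, but $Y_2$ would be missing.
- $C=M-1$: follow-up is complete.

Put $G_{z,j}=P(C\ge j\mid Z=z)$. Then $G_{z,M}=0$, and $G_{z,M-1}$ is the *completion probability*.

**Assumption 1 (Independent follow-up).** Participants are independent. Within each arm they are identically distributed, and $C$ is independent of $S$.

**Assumption 2 (Positivity).** All $f_z(j)$ are positive. In arm $z$, the support of $C$ is a fixed set $\mathcal C_z\subset\{0,\dots,H\}\cup\{M-1\}$ that contains $M-1$.

The model consists of all such laws. We distinguish two kinds of data.

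- *Standard data* consist of $(\min(S,C),I(S\le C))$, as in Liu et al. (2026a).
- With *recorded plans*, $C$ is also observed for everyone. This holds when censoring is administrative and $Y_2$ is collected either from all survivors or in a substudy selected at baseline.

**Definition.** A statistic of the observed data is *monotone* if, for every fixed vector of plans, it is nondecreasing in each treated score and nonincreasing in each control score.

The definition covers estimators, confidence limits and rejection probabilities of tests. Pocock's estimator is monotone.

### 2.2 Monotone estimation with standard data

Define the strictly increasing functions
$$
\phi_a(j)=F_b(j-1)-\theta\bar F_b(j),\qquad \phi_b(j)=\theta F_a(j-1)-\bar F_a(j).
$$
For $1\le j\le M-1$, put
$$
m_{z,j}=\sum_{i=j}^{M-1}\bar F_z(i)\{\phi_z(i+1)-\phi_z(i)\},\qquad
\nu_{z,j}=\frac1{\bar F_z(j)}-\frac1{\bar F_z(j-1)},\qquad
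\rho_{z,j}=\frac{m_{z,j}}{G_{z,j}},
$$
and set $m_{z,M}=0$. We omit $z$ when working within one arm. Variances below refer to $\sqrt n$ times the error in $\log\theta$. The $\mathcal S$-score estimator has asymptotic variance
$$
V_{\rm KM}=\frac1{N^2}\sum_z\frac1{r_z}\sum_j\nu_{z,j}\frac{m_{z,j}^2}{G_{z,j}}. \tag{1}
$$

**Theorem 1.** *Consider standard data and a law $P$ satisfying Assumptions 1 and 2.*

*(a) Suppose $\rho_{z,j}$ is strictly decreasing in $j$ in both arms. Then some monotone estimator equals the $\mathcal S$-score estimator with probability tending to one, under every law in a neighborhood of $P$.*

*(b) Suppose $\rho_{z,j}<\rho_{z,j+1}$ for some $z$ and $j$. Then every neighborhood of $P$ contains a law $P'$ with $\theta(P')>\theta(P)$ such that, at every sample size, every monotone statistic is stochastically no larger under $P'$ than under $P$.*

*(c) If the inequality in (b) occurs at $j=H$, the conclusion holds even when the potential censoring time $\min(C,H)$ is recorded for everyone.*

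In case (b), no monotone estimator is consistent at both $P$ and $P'$. A monotone test with level $\alpha$ at $P$ has power at most $\alpha$ at the fixed alternative $P'$, however large the trial.

**Remark 1.** If $F_a=F_b=F$, then $m_j=\bar F(j-1)\bar F(j)$, and the condition in (b) becomes
$$
P(C=j\mid C\ge j)>P(S\le j+1\mid S\ge j). \tag{2}
$$
Before the horizon, this says that the censoring hazard exceeds roughly twice the death hazard. At $j=H$, the left side is the missing fraction of $Y_2$. Any positive missing fraction therefore satisfies (2) once levels $H$ and $H+1$ are sufficiently rare.

We next measure the unavoidable bias. Say that $T_n$ has *asymptotic error at most $e$* at $P$ if $P(|\log T_n-\log\theta|>e+\delta)\to0$ for every $\delta>0$.

**Theorem 2.** *Consider standard data under Assumptions 1 and 2, with $H\in\mathcal C_a\cap\mathcal C_b$. Fix $\gamma\in(0,1)$ and consider all laws whose two completion probabilities exceed $\gamma$. Over these laws, the smallest worst-case asymptotic error of a monotone estimator is $\log(1/\gamma)$. The worst-case asymptotic error of Pocock's estimator is $2\log(1/\gamma)$.*

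### 2.3 The efficiency bound with recorded plans

Within each arm, define
$$
\ell_j=\min_{j<i\le M}\frac{m_j-m_i}{G_j-G_i},\qquad
k_j(c)=\max_{j\le i\le c}\ell_i,\qquad
w_j(c)=k_j(c)-k_{j+1}(c). \tag{3}
$$
A ratio with zero denominator is $+\infty$, and an empty maximum is zero. Thus $\ell_j$ is the last slope of the least concave majorant of the points $(G_i,m_i)$, $i\ge j$. Such majorants are a standard device of isotonic regression (Barlow et al., 1972). Put
$$
V_{\rm mon}=\frac1{N^2}\sum_z\frac1{r_z}\sum_j\nu_{z,j}\,E\{k_{z,j}(C)^2\mid Z=z\}. \tag{4}
$$

As usual, $T_n$ is *regular* at $P$ if $\sqrt n\{\log T_n-\log\theta(P_n)\}$ has the same limit law along all model sequences for which $\sqrt n(P_n-P)$ converges. Let $\Phi$ be the standard normal distribution function, and write $z_p=\Phi^{-1}(p)$.

**Theorem 3.** *Consider recorded plans and a law $P$ satisfying Assumptions 1 and 2.*

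*(a) For each $\delta>0$ there are model laws $P_n$ such that $\sqrt n(P_n-P)$ converges, $\sqrt n\log\{\theta(P_n)/\theta(P)\}\to\delta$, and the following holds. For every $\alpha\in(0,1)$ and all monotone tests $\chi_n$ with $\limsup E_P\chi_n\le\alpha$,*
$$
\limsup E_{P_n}\chi_n\le\Phi\big(\delta/\sqrt{V_{\rm mon}}-z_{1-\alpha}\big).
$$

*(b) The limit law of every regular monotone estimator has variance at least $V_{\rm mon}$. Any two of its quantiles are at least as far apart as the corresponding quantiles of $\mathcal N(0,V_{\rm mon})$.*

*(c) $V_{\rm mon}\ge V_{\rm KM}$, with equality exactly when $\rho_{z,j}$ is nonincreasing in $j$ in both arms.*

Parts (a) and (b) do not assume that the procedure is smooth or asymptotically linear.

### 2.4 Estimators and confidence limits attaining the bound

Let $\eta=(\eta_a,\eta_b)$ be a working pair of survival functions with full support, and let $\theta(\eta)$ be its WR. Compute the weights (3) from $\eta$ and the empirical distributions of the plans. Write $\widehat V(\eta)$ for the resulting value of (4), with $n_z/n$ in place of $r_z$. In each arm, set
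$$
\widehat x(j)=\frac{\sum_iw_j(C_i)I(S_i>j)}{\sum_iw_j(C_i)},\qquad
\widetilde x(j)=\min_{l\le j}\widehat x(l). \tag{5}
$$
These quantities are observable, because $w_j(c)=0$ for $c<j$. Let $\widetilde N$ and $\widetilde D$ be the win and loss probabilities of the survival functions $\widetilde x_a$ and $\widetilde x_b$, and define
$$
\widehat\theta(\eta)=\frac{\widetilde N+1/n}{\widetilde D+1/n}.
$$

Taking $w_j(c)=I(c\ge j)$ in (5) gives the reduced-sample survival estimate of Kaplan and Meier (1958). We write $\widehat\theta_{\rm RS}$ for the corresponding WR estimator and $V_{\rm RS}$ for its asymptotic variance.

Estimating $\eta$ from the outcomes need not preserve monotonicity, so we use an envelope. Let $u_z$ be the empirical survival function among participants with a complete plan, and put $\varepsilon_n=n^{-1/3}$. Let $\mathcal A_n$ be the set of working pairs with $\eta_a\le u_a+\varepsilon_n$ and $\eta_b\ge u_b-\varepsilon_n$ at every level. For real $\kappa$, define
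$$
T_n(\kappa)=\sup_{\eta\in\mathcal A_n}\min\Big\{\widehat\theta(\eta)\exp\Big(-\kappa\sqrt{\widehat V(\eta)/n}\Big),\ \theta(\eta)+\varepsilon_n\Big\}. \tag{6}
$$
If an arm has no complete plan, set all these estimators equal to 1.

**Theorem 4.** *Consider recorded plans under Assumptions 1 and 2, and fix $\eta$ and $\kappa$.*

*(a) The statistics $\widehat\theta(\eta)$, $\widehat\theta_{\rm RS}$ and $T_n(\kappa)$ are monotone at every sample size.*

*(b) Under every law, $\widehat\theta(\eta)$ and $\widehat\theta_{\rm RS}$ are consistent, regular and asymptotically normal. If $\eta$ is the true pair, $\widehat\theta(\eta)$ has asymptotic variance $V_{\rm mon}$.*

*(c) Under every law, $T_n(0)$ is regular with limit $\mathcal N(0,V_{\rm mon})$, and*
$$
\log T_n(\kappa)=\log T_n(0)-\kappa\sqrt{V_{\rm mon}/n}+o_p(n^{-1/2}).
$$

Consequently, $[T_n(z_{1-\alpha/2}),\,T_n(-z_{1-\alpha/2})]$ has monotone endpoints and asymptotic coverage $1-\alpha$. The test that rejects $\theta\le\theta_0$ when $T_n(z_{1-\alpha})>\theta_0$ attains the bound in Theorem 3(a) at every law with $\theta=\theta_0$.

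**Remark 2.** The optimal weights may ignore recorded outcomes. Suppose the slopes $(m_j-m_{j+1})/(G_j-G_{j+1})$, $j\le H$, are finite, increasing and smaller than $\rho_{H+1}$. They then equal $\ell_1,\dots,\ell_H$, and for $j\le H$ we have $w_j(c)=0$ unless $c=j$. In this case the optimally weighted estimator ignores all dates of death. It uses only $Y_2$ and vital status at the end of planned follow-up.

### 2.5 The largest cost of monotonicity

**Theorem 5.** *Fix $f_a$, $f_b$ and the allocation. Let the plan distributions and their supports vary subject to Assumptions 1 and 2. Then*
$$
\sup\frac{V_{\rm mon}}{V_{\rm KM}}=\sup\frac{V_{\rm RS}}{V_{\rm KM}}=R:=1+\max_z\max_{1\le i\le H+1}\frac{F_z(i-1)}{\bar F_z(i-1)}\,\frac{m_{z,i}^2}{\sum_{j\ge i}\nu_{z,j}m_{z,j}^2}.
$$
*If $F_a=F_b=F$, put $d=F(H)$ and $\tau=\max_{i\le H+1}\sum_{j\ge i}\{f(j)/\bar F(i-1)\}^3$. Then*
$$
R\le1+\frac{3d}{1-\tau}.
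$$
*Moreover, $R\to1+3d$ along any sequence of such distributions with $d$ fixed and $\max_jf(j)\to0$.*

For example, with identical arms, negligible ties and 10% mortality, monotonicity costs at most 30% in variance under any follow-up design. No regular monotone estimator improves on the worst case of $\widehat\theta_{\rm RS}$, although optimal weighting helps in a given design.

## 3 Numerical Study

We evaluate the asymptotic variances for a substudy design. Vital status is complete, and $Y_2$ is collected in a fraction $\pi$ of participants chosen at baseline. Formula (3) gives $E\,k_j(C)^2=m_j^2/\pi$ for $j>H$, and
$$
E\,k_j(C)^2=m_j^2+\frac{(m_{H+1}-\pi m_j)_+^2}{\pi(1-\pi)},\qquad j\le H.
$$
Take $F_a=F_b$ and let ties vanish. In units of the complete-data variance, the sums converge to
$$
V_{\rm KM}=1+(1-d)^3\frac{1-\pi}{\pi},\qquad
V_{\rm RS}=1+(1+3d)(1-d)^3\frac{1-\pi}{\pi},
$$
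$$
V_{\rm mon}=V_{\rm KM}+\frac3{\pi(1-\pi)}\int_{1-d}^1\frac{\{(1-d)^2-\pi v^2\}_+^2}{v^2}\,dv.
$$
Analyzing the substudy alone is also monotone, and has variance $1/\pi$ in these units.

**Table 1.** Asymptotic variances of three monotone estimators, relative to the $\mathcal S$-score estimator.

| $d$ | $\pi$ | Optimal | Reduced sample | Substudy alone |
|---|---|---|---|---|
| 0.1 | 0.85 | 1.009 | 1.034 | 1.042 |
| 0.1 | 0.50 | 1.101 | 1.126 | 1.157 |
| 0.3 | 0.85 | 1.005 | 1.051 | 1.109 |
| 0.3 | 0.50 | 1.095 | 1.230 | 1.489 |
| 0.5 | 0.25 | 1.212 | 1.409 | 2.909 |

In these designs, the cost under optimal weighting is well below the worst case $1+3d$.

## 4 Real Trial Examples

We apply Theorem 1 to the summaries reported by Liu et al. (2026a), treating them as population values. No participant-level data are used.

### 4.1 HEART-FID

The estimated WR was 1.01, and walk distance was missing for 15.5% of those followed alive to the horizon. Take $F_a=F_b$. Condition (2) then holds at $j=H$ unless two outcomes, death on the last day and the lowest walk distance, account for at least 15.5% of those alive entering that day. When (2) holds, Theorem 1(c) applies, and recording potential censoring times would not resolve the conflict.

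### 4.2 ISCHEMIA

Here we need not assume identical arms. Write $d_z=F_z(H)$. We have $m_{a,1}=\theta\bar F_b(1)\ge\theta(1-d_b)$ and $m_{a,1}-m_{a,H}\le(1+\theta)d_b$. Therefore
$$
\frac{m_{a,H}}{m_{a,1}}\ge1-\Big(1+\frac1\theta\Big)\frac{d_b}{1-d_b}.
$$

An observed death has probability at least $d_zG_{z,H}$, and observed survival to the horizon has probability $(1-d_z)G_{z,H}$. The reported counts thus give $d_b/(1-d_b)\le123/841$ and $G_{a,H}\le(124+827)/2588<0.37$. With $\theta=1.26$, the displayed ratio exceeds 0.73.

Hence $\rho_{a,H}>\rho_{a,1}$, provided that more than 51% of treated participants were followed through the first day. Theorem 1(b) then applies because of censoring alone.

## 5 Concluding Remarks

With standard data, an estimator that is consistent throughout the model must sometimes reward a worse outcome whenever the criterion of Theorem 1(b) can occur. This is a property of the estimation problem, and no modification of the $\mathcal S$-score method avoids it. Recording follow-up plans removes the conflict, at the variance cost given by (4). This is a reason to keep potential censoring dates for participants who die, and to fix substudy membership at baseline.

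The results have several limitations. Theorems 3–5 concern recorded plans, which unplanned dropout and nonresponse do not provide. The support is finite and fixed, and covariates are not considered. The estimator in the proof of Theorem 2 serves only to establish the minimax constant. We give no efficient algorithm for (6), although $\widehat\theta(\eta)$ with a prespecified $\eta$ is explicit. Finite-sample coverage remains to be studied.

## A Appendix: Technical Proofs

### A.1 Preliminaries

**An orthogonal basis.** We use a discrete form of the hazard expansion of Efron and Johnstone (1990). Fix an arm, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(f)$. Put
$$
L_j(s)=I(s>j)/\bar F(j),\qquad \xi_j=L_j-L_{j-1}.
$$
Since $\langle L_i,L_j\rangle=1/\bar F(\min(i,j))$, the functions $\xi_1,\dots,\xi_{M-1}$ form an orthogonal basis of the mean-zero functions, and $\|\xi_j\|^2=\nu_j$. For any coefficients with $x_M=0$,
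$$
\sum_jx_j\xi_j=\sum_j(x_j-x_{j+1})(L_j-1). \tag{A.1}
$$
This function increases by $(x_j-x_{j+1})/\bar F(j)$ from level $j$ to level $j+1$.

Because $\sum_j\phi_a(j)f_a(j)=-\sum_j\phi_b(j)f_b(j)=N-\theta D=0$, each $\phi$ has mean zero. Comparing increments gives $\phi=\sum_jm_j\xi_j$. With $\sigma_a=1$ and $\sigma_b=-1$,
$$
d\log\theta=\frac1N\sum_z\sigma_z\sum_j\phi_z(j)\,df_z(j)
=\frac1N\sum_z\sigma_z\sum_{j<M}(m_{z,j}-m_{z,j+1})\,d\log\bar F_z(j). \tag{A.2}
$$

**Standard data.** An observation falls in a cell $(j,1)$, $1\le j<M$, or in a cell $(c,0)$, $c\in\mathcal C$. The probabilities are $\alpha_j=f(j)G_j$ and $\beta_c=P(C=c)\bar F(c)$, with $\beta_c=0$ for $c\notin\mathcal C$.

Conversely, take any positive probability vector on these cells, and let $E_j$ be the mass of the cells with first coordinate at least $j$. Define
$$
q_j=1-\alpha_j/E_j,\qquad \bar F(j)=\prod_{i\le j}q_i,\qquad P(C=c)=\beta_c/\bar F(c).
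$$
The recursion $E_{j+1}=q_jE_j-\beta_j$, with $E_M=0$, gives $E_j=\bar F(j-1)G_j$. Since $E_1+\beta_0=1$, the plan probabilities sum to one.

Thus every positive cell vector comes from exactly one model law, and we identify the two. The $\mathcal S$-score estimator is the smooth function $\theta$ evaluated at the empirical cell vector $\widehat P$.

The derivative of $\log q_j$ toward the observation generated by $(s,c)$ is $I(c\ge j)\xi_j(s)/G_j$. By (A.2), the corresponding derivative of $\log\theta$ is
$$
\frac{\sigma}{N}\sum_j\rho_jI(c\ge j)\xi_j(s),
$$
which gives (1).

**Moves.** An *upward move* transfers mass from $(j,1)$ to $(j+1,1)$, or from $(c,1)$ to $(c,0)$. By (A.1), the derivatives of $\log\theta$ along these two moves are
$$
\frac{\sigma(\rho_j-\rho_{j+1})}{N\bar F(j)}\qquad\text{and}\qquad\frac{\sigma\rho_c}{N\bar F(c)}. \tag{A.3}
$$
Write $P'\preceq P$ if $P-P'$ is a nonnegative combination of upward moves in arm $a$ and reversed moves in arm $b$. We use two facts.

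*Envelope.* For any set $U$ of laws, the statistic
$$
T_U=\sup\{\theta(P'):P'\in U,\ P'\preceq\widehat P\},\qquad\sup\emptyset=0,
$$
is monotone. Indeed, raising a score by one level either makes an upward move or leaves the data unchanged.

*Coupling.* Suppose $P'$ arises from $P$ by one reversed move in arm $a$, one upward move in arm $b$, or both. Then every monotone statistic is stochastically no larger under $P'$. To see this, sample from $P$ and independently relocate each observation in a source cell with the required probability. The result is a sample from $P'$. Each relocation can be realized by lowering a treated score, or raising a control score, with the plan fixed.

### A.2 Proof of Theorem 1

(a) By (A.3) and continuity, there is an open ball $U$ around $P$ on which $\theta$ increases along every generator of $\preceq$. Integrating along segments shows that $\theta$ preserves $\preceq$ on $U$. Hence $T_U=\theta(\widehat P)$ whenever $\widehat P\in U$. This event has probability tending to one under each law in $U$.

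(b) If $z=a$, move a small mass from $(j+1,1)$ to $(j,1)$. If $z=b$, move it in the opposite direction. The result is a model law $P'$, and $\theta(P')>\theta(P)$ by (A.3). The coupling gives the stochastic comparison.

(c) When $j=H$, the move leaves $q_1,\dots,q_{H-1}$ and $G_1,\dots,G_H$ unchanged. It therefore preserves the joint probabilities of $\min(C,H)$ and each cell with first coordinate below $H$. In all other cells, $\min(C,H)=H$. The same coupling thus produces the enlarged data under $P'$ without changing $\min(C,H)$. $\square$

### A.3 Proof of Theorem 2

Let $U$ be the open set of laws in the theorem.

**Upper bound.** We claim that
$$
P,P'\in U,\quad P'\preceq P\quad\Longrightarrow\quad\theta(P')\le\gamma^{-2}\theta(P). \tag{A.4}
$$
First change only arm $a$. Put $\alpha'_M=\beta'_{M-1}$, and let $f^\circ$ be the distribution proportional to $(\alpha'_1,\dots,\alpha'_M)$.

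Fix $t<M$. Reversed moves cannot decrease the total mass of the cells $(j,1)$, $j\le t$. Nor can they increase the mass of the observable event $\{S>t,\ C\ge t\}$. Therefore
$$
\sum_{j\le t}\alpha'_j\ge\sum_{j\le t}\alpha_j\ge G_tF(t),\qquad \sum_{j>t}\alpha'_j\le G_t\bar F(t).
$$
It follows that $f^\circ$ is stochastically no larger than $f_a$. Also $\alpha'_j\le f'_a(j)\le\alpha'_j/\gamma$ for all $j$. Bounding wins above and losses below gives
$$
\theta(f'_a,f_b)\le\gamma^{-1}\theta(f^\circ,f_b)\le\gamma^{-1}\theta(f_a,f_b).
$$
Exchanging the arms replaces $\theta$ by $1/\theta$. The same argument then shows that improving arm $b$ multiplies $\theta$ by at most $\gamma^{-1}$. This proves (A.4).

When $\widehat P\in U$, the monotone statistic $\gamma T_U$ lies between $\gamma\theta(\widehat P)$ and $\gamma^{-1}\theta(\widehat P)$. Its asymptotic error is at most $\log(1/\gamma)$.

**Lower bound.** Fix $g\in(\gamma,1)$. Let the one-arm law $Q_0$ put masses $\epsilon$, $(1-\epsilon)g$ and $(1-\epsilon)(1-g)$ on the cells $(H,1)$, $(M-1,0)$ and $(H,0)$. Obtain $Q_1$ by moving the first mass to $(H+1,1)$. Both laws have completion probability at least $g$.

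The score distribution of $Q_0$ has mass $\epsilon$ at $H$. That of $Q_1$ has mass $\epsilon/\{\epsilon+(1-\epsilon)g\}$ at $H+1$. In both, the remaining mass is at $M$.

Take $P=(Q_1,Q_0)$ and $P'=(Q_0,Q_1)$. As $\epsilon\to0$, we have $\theta(P)\to g$ and $\theta(P')\to1/g$. Adding the same arbitrarily small mass to every cell and renormalizing places both laws in $U$, and the coupling still applies.

A monotone estimator with asymptotic error at most $e$ at both laws must therefore satisfy $\log\theta(P')-e\le\log\theta(P)+e$. Taking the limits above and then $g\downarrow\gamma$ gives $e\ge\log(1/\gamma)$.

**Pocock's estimator.** Its limit is
$$
\frac{\sum_jf_b(j)\bar F_a(j)G_{a,j}G_{b,j}}{\sum_jf_a(j)\bar F_b(j)G_{a,j}G_{b,j}}.
$$
For $j<M$, the weights $G_{a,j}G_{b,j}$ lie in $(\gamma^2,1]$, so the error is at most $2\log(1/\gamma)$. To approach this value, concentrate $f_a$ on $\{H,M\}$, $f_b$ on $\{H+1\}$ and the plans on $\{H,M-1\}$, with completion probabilities tending to $\gamma$. $\square$

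### A.4 Proof of Theorem 3

Within an arm, put
$$
\psi_c=\sum_jk_j(c)\xi_j=\sum_jw_j(c)(L_j-1),\qquad v=E\|\psi_C\|^2=\sum_j\nu_jE\,k_j(C)^2.
$$

**Lemma A.1.** *(i) $E\,k_j(C)=m_j$ for all $j$. Hence the average of $\psi_C$ over $C$ is $\phi$.*

*(ii) There is a mean-zero function $\lambda$ such that $\langle\lambda,\phi\rangle=v$ and*
$$
\langle\psi_c-\lambda,L_j\rangle\ge0\qquad\text{for all }1\le j\le c.
$$

*Proof.* (i) We construct numbers $\ell_j$ by backward recursion and then show that they are given by (3). Start with $k_M=0$, and suppose $E\,k_{j+1}(C)=m_{j+1}$. The continuous function
$$
x\mapsto E\big[I(C\ge j)\max\{k_{j+1}(C),x\}\big]
$$
equals $m_{j+1}<m_j$ at zero and tends to infinity. Choose $\ell_j>0$ at which it equals $m_j$. Then $k_j(c)=\max_{j\le i\le c}\ell_i$ has mean $m_j$.

For $j<i\le M$, we have $k_j(c)\ge k_i(c)+\ell_jI(j\le c<i)$. Taking expectations,
$$
m_j\ge m_i+\ell_j(G_j-G_i).
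$$
Equality holds when $i$ is the first index after $j$ with $\ell_i>\ell_j$, or when $i=M$ if there is no such index. Since $m_j>m_i$, equality forces $G_j>G_i$. Thus $\ell_j$ is the minimum in (3).

(ii) The functions $L_j-1$, $1\le j<M$, form a basis of the mean-zero functions. We may therefore define $\lambda$ by
$$
\langle\lambda,L_j\rangle=\sum_{i\le j}\nu_i\max_{i\le l\le j}\ell_l.
$$
For $c\ge j$,
$$
\langle\psi_c,L_j\rangle=\sum_{i\le j}\nu_i\max_{i\le l\le c}\ell_l\ \ge\ \langle\lambda,L_j\rangle.
$$
If $w_j(c)>0$, then $c\ge j$ and $\max_{j\le l\le c}\ell_l=\ell_j$, so equality holds. Multiplying by $w_j(c)$ and summing over $j$ gives $\|\psi_c\|^2=\langle\lambda,\psi_c\rangle$. Averaging over $C$ gives $v=\langle\lambda,\phi\rangle$. $\square$

**Part (a).** We compare a submodel with a family outside the model that is more favorable to every monotone test. Write $V=V_{\rm mon}$. For small $t>0$, define $P_t$ and $Q_t$ by keeping the plan distributions of $P$ and giving $S$ the following mass functions, conditionally on $Z=z$ and $C=c$:
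$$
P_t:\ f_z\Big(1+\frac{t\sigma_z\lambda_z}{r_zN}\Big),\qquad
Q_t:\ f_z\Big(1+\frac{t\sigma_z\psi_{z,c}}{r_zN}\Big).
$$
The law $P_t$ belongs to the model. By (A.2) and Lemma A.1,
$$
\log\theta(P_t)=\log\theta(P)+tV+O(t^2).
$$

Given $C=c$, an observation is equivalent to $\min(S,c+1)$. By Lemma A.1(ii), this variable is stochastically at least as large under $Q_t$ as under $P_t$ in arm $a$. The reverse holds in arm $b$. Hence every monotone test satisfies
$$
E_{P_t}\chi_n\le E_{Q_t}\chi_n. \tag{A.5}
$$

Take $t=\delta/(V\sqrt n)$ and $P_n=P_t$. Each $\psi_{z,c}$ is bounded and has mean zero. A Taylor expansion shows that, under $P$, the log likelihood ratio of $Q_t$ to $P$ converges to $\mathcal N(-\delta^2/(2V),\,\delta^2/V)$.

By the Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 15), a test of asymptotic level $\alpha$ at $P$ has limiting power at most $\Phi(\delta/\sqrt V-z_{1-\alpha})$ at $Q_t$. Now apply (A.5).

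**Part (b).** Let $K$ be the limit distribution function. Apply (a) to the monotone test $I\{\sqrt n(\log T_n-\log\theta(P))>x\}$, where $x$ and $x-\delta$ are continuity points of $K$. Its rejection probabilities tend to $1-K(x)$ under $P$ and to $1-K(x-\delta)$ under $P_n$.

If $K(x)=1$, letting $\alpha\downarrow0$ gives $K(x-\delta)=1$ for arbitrarily large $\delta$, which is impossible. If $0<K(x)<1$, we obtain
$$
K(x-\delta)\ge\Phi\big\{\Phi^{-1}(K(x))-\delta/\sqrt V\big\}.
$$
Thus $0<K<1$ everywhere. The nondecreasing map $\sqrt V\,\Phi^{-1}\circ K$ is 1-Lipschitz on a dense set, and hence everywhere. It carries the law $K$ to $\mathcal N(0,V)$. Such a map cannot increase the variance or the distance between quantiles.

**Part (c).** The variable $k_j(C)$ has mean $m_j$ and vanishes on $\{C<j\}$. By Cauchy–Schwarz, $E\,k_j(C)^2\ge m_j^2/G_j$, with equality exactly when $k_j(C)=\rho_jI(C\ge j)$.

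Equality for all $j$ makes $\rho_j=k_j(M-1)$ nonincreasing. Conversely, if $\rho_j$ is nonincreasing, the minimum in (3) is attained at $i=M$. Then $\ell_j=\rho_j$, and equality holds. $\square$

### A.5 Proof of Theorem 4

**Part (a).** Fix the plans. The weights in (5) are nonnegative and do not depend on the outcomes. Their sum is positive, by Lemma A.1(i) applied to $\eta$ and the empirical plan distribution. Thus $\widehat x$ and $\widetilde x$ are nondecreasing in every score of their arm.

Raising $\widetilde x_a$ or lowering $\widetilde x_b$ cannot decrease $\widetilde N$ or increase $\widetilde D$. So $\widehat\theta(\eta)$ is monotone, and the same argument covers $\widehat\theta_{\rm RS}$.

In (6), raising a treated score or lowering a control score can only enlarge $\mathcal A_n$. It also cannot decrease the term indexed by any fixed $\eta$. Hence $T_n(\kappa)$ is monotone.

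**Part (b).** With probability tending to one, every plan in $\mathcal C_z$ occurs. Let $\widehat{\bar F}_c(j)$ be the fraction with $S>j$ among participants with plan $c\ge j$. Then
$$
\widehat x(j)-\bar F(j)=\sum_{c\ge j}\omega_{jc}(\eta,\widehat G)\{\widehat{\bar F}_c(j)-\bar F(j)\}. \tag{A.6}
$$
The normalized weights $\omega_{jc}$ sum to one. By (3), they are continuous in $(\eta,\widehat G)$ when the support of the plans is fixed. Each difference in braces is $O_p(n^{-1/2})$.

Since $\bar F$ is strictly decreasing, $\widetilde x=\widehat x$ with probability tending to one. By (A.2),
$$
\log\widehat\theta(\eta)-\log\theta=\sum_z\frac{\sigma_z}{Nn_z}\sum_{i:Z_i=z}\widetilde\psi_{z,C_i}(S_i)+o_p(n^{-1/2}),
$$
where
$$
\widetilde\psi_c=\sum_j(m_j-m_{j+1})\frac{\widetilde w_j(c)}{E\,\widetilde w_j(C)}(L_j-1) \tag{A.7}
$$
and $\widetilde w$ denotes the limiting weights. The same expansion holds for $\widehat\theta_{\rm RS}$, with $\widetilde w_j(c)=I(c\ge j)$. This gives consistency and asymptotic normality.

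Each $\widetilde\psi_c$ has mean zero, and the average of $\widetilde\psi_C$ over $C$ is $\phi$. Its covariance with a model score $h_1(S)+h_2(C)$ is therefore $\langle\phi,h_1\rangle$. Regularity follows from (A.2) and Le Cam's third lemma.

At the true pair $\eta_0$, Lemma A.1(i) gives $E\,\widetilde w_j(C)=m_j-m_{j+1}$. Then $\widetilde\psi_c=\psi_c$, and the variance is $V_{\rm mon}$.

**Part (c).** Let $W(\eta)$ be the first argument of the minimum in (6). With probability tending to one, $\|u-\eta_0\|_\infty\le\varepsilon_n$ and $|W(\eta_0)-\theta|\le\varepsilon_n$. On this event, $\eta_0\in\mathcal A_n$ and $T_n(\kappa)\ge W(\eta_0)$.

On the same event, any $\eta\in\mathcal A_n$ that contributes more than $W(\eta_0)$ lies in the deterministic set
$$
\mathcal B_n=\{\eta:\ \eta_a\le\eta_{0,a}+2\varepsilon_n,\ \ \eta_b\ge\eta_{0,b}-2\varepsilon_n,\ \ B(\eta)\ge-2\varepsilon_n\}.
$$
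Here $B(\eta)=N(\eta)-\theta D(\eta)$, with $\theta$ the true WR.

These sets shrink to $\eta_0$. Indeed, any limit point $\eta^*$ of a sequence $\eta_n\in\mathcal B_n$ is a pair of survival functions with $\eta_a^*\le\eta_{0,a}$, $\eta_b^*\ge\eta_{0,b}$ and $B(\eta^*)\ge0$. Therefore
$$
0\le B(\eta^*)\le B(\eta_a^*,\eta_{0,b})=\sum_j\{\phi_a(j+1)-\phi_a(j)\}\{\eta_a^*(j)-\eta_{0,a}(j)\}.
$$
Since $\phi_a$ is strictly increasing, $\eta_a^*=\eta_{0,a}$. The same argument gives $\eta_b^*=\eta_{0,b}$.

By (A.6) and the continuity of $\omega_{jc}$ and $\widehat V$,
$$
\sup_{\eta\in\mathcal B_n}|\log W(\eta)-\log W(\eta_0)|=o_p(n^{-1/2}).
$$
It follows that
$$
\log T_n(\kappa)=\log\widehat\theta(\eta_0)-\kappa\sqrt{V_{\rm mon}/n}+o_p(n^{-1/2}).
$$
Part (b) and contiguity complete the proof. $\square$

### A.6 Proof of Theorem 5

Theorems 3(b) and 4 give $V_{\rm mon}\le V_{\rm RS}$. It suffices to prove that $V_{\rm RS}\le RV_{\rm KM}$ and that $V_{\rm mon}/V_{\rm KM}$ can approach $R$.

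Fix an arm. By (A.7), the reduced-sample coefficient of $\xi_j$ is
$$
\sum_{l\ge j}(m_l-m_{l+1})I(C\ge l)/G_l.
$$
Since $E\{I(C\ge l)I(C\ge l')\}/(G_lG_{l'})=1/G_{\min(l,l')}$, its second moment is $\sum_{l\ge j}(m_l^2-m_{l+1}^2)/G_l$.

Write $1/G_l=\sum_{i\le l}\mu_i$. Then $\mu_i\ge0$, and $\mu_i=0$ for $i>H+1$. Exchanging sums shows that the contributions of this arm to $V_{\rm KM}$ and $V_{\rm RS}$, apart from the factor $1/(r_zN^2)$, are $\sum_i\mu_iA_i$ and $\sum_i\mu_iA_i'$, where
$$
A_i=\sum_{j\ge i}\nu_jm_j^2,\qquad
A_i'=\sum_j\nu_jm_{\max(i,j)}^2=A_i+\frac{F(i-1)}{\bar F(i-1)}m_i^2.
$$
As $A_i'\le RA_i$ for $i\le H+1$, we obtain $V_{\rm RS}\le RV_{\rm KM}$.

Now choose $(z,i)$ attaining $R$, and give the other arm complete follow-up. In arm $z$, let $C=M-1$ with probability $\epsilon$ and $C=i-1$ otherwise. Lemma A.1(i) forces $k_j(M-1)=m_j/\epsilon$ for $j\ge i$. Since $k_j$ is nonincreasing in $j$, also $k_j(M-1)\ge m_i/\epsilon$ for $j<i$.

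This arm thus contributes at least $A_i'/\epsilon$ to $V_{\rm mon}$, and $A_i/\epsilon+O(1)$ to $V_{\rm KM}$. Letting $\epsilon\to0$ proves the first assertion.

Finally, suppose $F_a=F_b=F$. Then $\phi(j+1)-\phi(j)=f(j)+f(j+1)$, and telescoping gives $m_j=\bar F(j-1)\bar F(j)$. Hence
$$
3\nu_jm_j^2=3f(j)\bar F(j-1)\bar F(j)=\bar F(j-1)^3-\bar F(j)^3-f(j)^3.
$$
With $\tau_i=\sum_{j\ge i}\{f(j)/\bar F(i-1)\}^3$, summation gives $3A_i=\bar F(i-1)^3(1-\tau_i)$. Therefore
$$
R=1+\max_{i\le H+1}\frac{3F(i-1)}{1-\tau_i}\Big\{\frac{\bar F(i)}{\bar F(i-1)}\Big\}^2\le1+\frac{3d}{1-\tau}.
$$
If $\max_jf(j)\to0$ with $d$ fixed, then $\tau\le\{\max_jf(j)/(1-d)\}^2\to0$, and the term with $i=H+1$ tends to $3d$. Thus $R\to1+3d$. $\square$
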